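# LEARNING A MIXTURE OF MULTICLASS HYPOTHESES FROM SMALL BATCHES: THE MINIMAX RATE, AND THE WORST-CASE THRESHOLD AT THE DS DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The DS dimension of a multiclass class $\mathcal H$ governs how well one can learn from examples labelled by one hypothesis. Suppose instead that the examples come in $T$ batches of size $k$, with points drawn from a common distribution, and that each batch is labelled by a fresh hypothesis from an unknown distribution on $\mathcal H$. The goal is the conditional law of the label, an element of the convex hull of $\mathcal H$. For binary classes of finite VC dimension, $k=1$ suffices.

We determine the worst case for countable domains and label sets. For every $d\ge2$, the worst minimax squared error among classes of DS dimension $d$ is, up to universal constants,
$$\frac1T+\frac{d}{k\,T^{1/d}}\qquad\text{if } k\ge d,$$
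and it is at least $1/16$ for every $T$ if $k<d$. In particular, the mixtures of a PAC learnable class need not be learnable from independent examples, and two is the least dimension at which this happens. The upper bound also holds with the parity dimension in place of the DS dimension. Hence the answer distribution of a population of deterministic, halting autoregressive reasoners, drawn from a next-token class of DS dimension $d$, can be learned from $d$ traces per reasoner at a rate independent of trace length. With $d-1$ traces this can fail, even over two tokens.

## 1. Introduction

**A class and its mixtures.** Throughout, $\mathcal X$ and $\mathcal Y$ are countable and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is nonempty. For a finite $D\subseteq\mathcal X$ and $x\in D$, the *$x$-fibres* of $V\subseteq\mathcal Y^D$ are the classes of patterns in $V$ that agree off $x$. A finite nonempty $V$ is a *pseudo-cube* if none of its fibres is a singleton. The *DS dimension* $\mathrm{DSdim}(\mathcal H)$ is the supremum of the $|D|$ for which $\mathcal H|_D$ contains a pseudo-cube [6]. It is finite exactly when $\mathcal H$ is PAC learnable [3].

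Asking that all fibres have even size gives Li's *parity dimension* $\mathrm{ParDim}(\mathcal H)$ [16], in the normal form of [14, Lemma 3.1]. Thus $\mathrm{ParDim}\le\mathrm{DSdim}$, and the inequality can be strict from DS dimension three on [14].

A *population* is a probability measure $\pi$ on $\mathcal Y^{\mathcal X}$ under which $h|_D\in\mathcal H|_D$ almost surely for every finite $D$. Every distribution on $\mathcal H$ is one. Given also a distribution $P$ on $\mathcal X$, a *batch of size $k$* is
$$(x_1,h(x_1)),\dots,(x_k,h(x_k)),\qquad h\sim\pi,\quad x_1,\dots,x_k\sim P\quad\text{independently}.$$
We call $h$ the *teacher* of the batch. A learner knows $\mathcal H$, but neither $\pi$ nor $P$. It receives $T$ independent batches and must estimate
$$p(x)=\mathbb E_{h\sim\pi}\,\varphi(x,h(x)).$$
Here the *read-out* $\varphi$ is a known map into the unit ball of a separable real Hilbert space. The *standard* read-out is the unit vector $\varphi(x,y)=e_y\in\ell^2(\mathcal Y)$, for which $p(x)$ is the law of the label at $x$. The *risk* of an estimate $\hat q$ is
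$$\mathbb E\|\hat q-p\|_P^2,\qquad\text{where }\|q\|_P^2=\mathbb E_{x\sim P}\|q(x)\|^2 .$$
For the standard read-out this is the excess Brier score. We say that *batch size $k$ suffices* for $\mathcal H$ if some learner's standard risk tends to zero as $T\to\infty$, uniformly in $\pi$ and $P$.

**What is left open.** With two labels, batch size one suffices for every learnable class, because the convex hull of a VC class obeys a uniform law of large numbers [8]. With infinitely many labels, uniform convergence can fail for $\mathcal H$ itself. The optimal realisable learners of [16, 18] assume a single teacher. Agnostic learners compete with the best single hypothesis, which may be far from $p$. These results do not say whether the mixtures of a learnable class can be learned.

The question is a natural one for chain-of-thought data, where the labels are strings of unbounded length and each author may contribute only a few of them.

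**Results.** Below, $C$ and $c$ denote positive universal constants.

**Theorem 1.1** (Theorem 4.3). *Let $k\ge d\ge1$, and suppose $\mathrm{ParDim}(\mathcal H)\le d$, as is the case when $\mathrm{DSdim}(\mathcal H)\le d$. For every read-out there is a learner whose risk, for all $\pi$, $P$ and $T$, is at most*
$$C\Big(\frac1T+\frac{d}{k\,T^{1/\max(d,2)}}\Big).$$

**Theorem 1.2** (Theorem 5.2). *For every $d\ge2$ there is a class $\mathcal H_d$ of DS dimension and parity dimension $d$ on which every learner has worst-case standard risk at least*
$$\frac1{16}\quad\text{if }k<d,\qquad\qquad c\Big(\frac1T+\frac d{k\,T^{1/d}}\Big)\quad\text{if }k\ge d .$$

So *the DS dimension is, in the worst case, exactly the number of examples that each teacher must label*. It also sets the exponent of the rate. At $k=1$ the model is ordinary learning from independent examples. There the mixtures of every class of DS dimension one are learnable, and those of $\mathcal H_2$ are not.

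We obtain four further results.

- Some batch size suffices for $\mathcal H$ if and only if $\mathcal H$ is PAC learnable (Corollary 4.4).
- For a learnable class, the batch size and the exponent can be bounded by a list DS dimension, which may be much smaller than $d$ (Theorem 4.5).
- For predicting the most likely label, with $k\ge d\ge3$ fixed, the worst-case excess error has order $T^{-1/(d+1)}$ (Theorems 4.6 and 5.2).
- For autoregressive reasoners, Theorem 1.1 holds with the dimension of the next-token class. For $d\ge2$ the threshold and the exponent are attained with two tokens (§6).

The learner cannot rely on the targets forming a small class: in $\mathcal H_d$ the most likely labels on a finite set can form an arbitrary binary string. Instead it extends each short batch to a long one by treating its own predictions as data. The extension is usually wrong, but it is entirely right with a probability that can be bounded below for every teacher. The learner does not know which extensions are right. It makes them at geometrically increasing lengths, so that only a few right ones are needed, and chooses among the possibilities on held-out batches.

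**Organisation.** §2 recalls leave-one-out predictors, and §3 uses them to extend batches. §4 proves the upper bounds and §5 the lower bounds. §6 treats autoregressive reasoners. §7 discusses earlier work, and §8 records the limits of the results.

## 2. Preliminaries

For $f:\mathcal X\to\mathcal Y$ put $\Phi f(x)=\varphi(x,f(x))$. Then $p=\mathbb E\,\Phi h$ and $\|\Phi f-\Phi g\|_P^2\le4P(f\ne g)$. Logarithms are natural. The *$\ell$-DS dimension* [4] is defined like the DS dimension, using pseudo-cubes all of whose fibres have more than $\ell$ points.

**Definition 2.1.** An *$(\ell,r)$-predictor* for $\mathcal H$ assigns to each finite set of labelled examples and each point a nonempty list of at most $\ell$ labels, with the following property. For every $h\in\mathcal H$ and every sequence $x_1,\dots,x_n$, at most $r$ indices $i$ have $h(x_i)$ missing from the list computed at $x_i$ from $\{(x_j,h(x_j)):j\ne i\}$.

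The next lemma is known. We include the derivation to fix the form we use.

**Lemma 2.2.** (a) *If $\mathrm{ParDim}(\mathcal H)\le d$, then $\mathcal H$ has a $(1,d)$-predictor.*

(b) *If the $\ell$-DS dimension of $\mathcal H$ is at most $r$, then $\mathcal H$ has an $(\ell,r)$-predictor.*

*Proof.* In (a) put $\ell=1$ and $r=d$. Regard fibres at different coordinates as distinct. It is enough, for each finite $D$, to mark at most $\ell$ patterns in every fibre of $\mathcal H|_D$ so that each pattern is unmarked in at most $r$ of its $|D|$ fibres.

Indeed, at a point that occurs among the examples, return its given label. At a new point $x$, return the labels at $x$ of the marked patterns in the $x$-fibre that extends the examples. Return an arbitrary label if this gives none. In a sequence with point set $D$, the index $i$ is then missed only if $x_i$ occurs once and $h|_D$ is unmarked in its $x_i$-fibre.

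For (a), assume $|D|>d$. Li's density theorem [16, Theorem 3.3] says that every finite $W\subseteq\mathcal H|_D$ meets at least $(|D|-d)|W|$ fibres. Each pattern lies in finitely many fibres, so Hall's theorem applies to $|D|-d$ copies of each pattern. It assigns to each pattern $|D|-d$ of its own fibres, with no fibre used twice. This is the marking.

For (b), the marking is a list orientation of out-degree at most $r$. Its existence follows from Pabbaraju's density theorem and the orientation theorem of [10], including for infinite traces; see [18, §2.2]. ☐

We regard a $(1,d)$-predictor $A$ as a map from samples to functions $\mathcal X\to\mathcal Y$. If $S$ consists of $n$ independent points labelled by $h$, exchangeability gives
$$\mathbb E\,P(A(S)\ne h)\le\frac d{n+1}.\tag{1}$$

## 3. Completing a batch

Fix an $(\ell,r)$-predictor. Suppose we are given points $x_1,\dots,x_n$ and the labels of the first $k$. A *completion* is obtained by labelling $x_{k+1},\dots,x_n$ in turn. Each label is taken from the list computed from all the preceding examples, whether given or guessed. There are at most $\ell^{n}$ completions, and exactly one when $\ell=1$.

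**Lemma 3.1.** *Let $n\ge k\ge\max(r,1)$. Fix $h\in\mathcal H$ and $n$ points, put the points in uniformly random order, and label the first $k$ by $h$. With probability at least $(k/(3n))^r$, some completion agrees with $h$ at all $n$ points.*

*Proof.* The true labelling is a completion if, for each $i>k$, the label $h(x_i)$ lies in the list computed from the first $i-1$ true examples. Reveal the order from the back. Given the points in positions $i+1,\dots,n$, the point in position $i$ is uniform among the $i$ that remain, and at most $r$ of these choices fail. So the probability is at least
$$\prod_{i=k+1}^n\Big(1-\frac ri\Big)=\binom kr\Big/\binom nr .$$
For $r=0$ this is $1$. For $r\ge1$ use $\binom kr\ge(k/r)^r$ and $\binom nr\le(en/r)^r$. ☐

The bound holds for every teacher and every collection of points. We can therefore thin the event of success until its probability depends on neither. The surviving completions are then distributed exactly like long batches.

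## 4. From batch size $d$ on, mixtures are learnable

Fix a $(1,d)$-predictor $A$ and an $(\ell,r)$-predictor, which may be $A$ itself. Let $k\ge\max(r,1)$, and put
$$s=\max(r,2),\qquad n_j=2^jk .$$
Let $p_j=\mathbb E\,\Phi A(S)$, where $S$ is a batch of size $n_j$. By (1) and Jensen's inequality,
$$\|p_j-p\|_P^2\le\frac{4d}{n_j},\qquad \mathbb E_{x\sim P}\|p_j(x)-p(x)\|\le\frac{2d}{n_j}.\tag{2}$$

We first build a weighted family of candidates containing a good approximation to $p_J$.

**Proposition 4.1.** *Let $J\ge0$ and $m\ge1$ be integers, and suppose that $J=0$ or $41m(3\cdot2^J)^s\le T$. From $T$ batches a randomised learner can form a finite family $(q_z)$ of functions from $\mathcal X$ to the unit ball, with positive weights $w(z)$ summing to one, that has the following property. There is a random index $Z$, not known to the learner, such that*
$$\big(\mathbb E\|q_Z-p_J\|_P^2\big)^{1/2}\le\frac1{\sqrt T}+24\sqrt{\frac d{m\,n_J}},\tag{3}$$
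$$\mathbb E\log\frac1{w(Z)}\le Cm2^J\big(s+kJ^5\log\ell\big).\tag{4}$$

*Proof.* For $1\le j\le J$ put
$$c_j=\min(j,J+1-j),\qquad m_j=m2^{J-j}c_j^4,\qquad \rho_j=(3\cdot2^j)^{-s},\qquad T_j=m_j/\rho_j .$$
We have $s\ge2$, and $(i+1)^42^{-i}\le41$ for all integers $i\ge0$. Hence
$$2^jm_j\le T_j\le41m(3\cdot2^J)^s\le T.\tag{5}$$

It is convenient to generate the data as follows. Draw $M=kT$ independent points $u=(u_1,\dots,u_M)$ from $P$. Independently, draw a uniformly random partition of $[M]$ into blocks $I_1,\dots,I_T$ of size $k$, and teachers $h_1,\dots,h_T$. Batch $t$ consists of the points indexed by $I_t$, labelled by $h_t$.

*The candidates.* For each $j\ge1$ and $t\le T_j$, do the following with fresh randomness. List $I_t$ in random order, followed by $n_j-k$ indices drawn without replacement from $[M]\setminus I_t$. This is possible by (5). Let $S_{jt}$ be the set of listed indices, and let $S'_{jt}$ be a uniformly random subset of it of size $n_{j-1}$.

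Using only the labels on $I_t$, form the completions of the listed points. Number them $1,\dots,\ell^{n_j}$, with repetitions if necessary. Writing $A(S;i)$ for $A$ trained on $S$ with the labels of completion $i$, put
$$g_{jt}(i)=\Phi A(S_{jt};i)-\Phi A(S'_{jt};i),\qquad g_{jt}(0)=0 .$$
An index is an array $z=(z_{jt})$ with $0\le z_{jt}\le\ell^{n_j}$. Let $q_z$ be the pointwise projection onto the unit ball of
$$\frac1T\sum_{t=1}^T\Phi A(\text{batch }t)+\sum_{j=1}^J\frac1{m_j}\sum_{t=1}^{T_j}g_{jt}(z_{jt}).\tag{6}$$
Let $w$ be the product measure under which $z_{jt}$ is $0$ with probability $1-\rho_j$ and is otherwise uniform on $\{1,\dots,\ell^{n_j}\}$.

*The index $Z$.* Given $(u,h_t,S_{jt},S'_{jt})$, the order in which $S_{jt}$ is listed is uniform. By Lemma 3.1, some completion agrees with $h_t$ with conditional probability $\theta\ge\rho_j$. Let $\xi_{jt}=1$ if this happens and a fresh coin of bias $\rho_j/\theta$ shows heads, and let $\xi_{jt}=0$ otherwise. Then
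$$\mathbb E[\xi_{jt}\mid u,h_t,S_{jt},S'_{jt}]=\rho_j.\tag{7}$$
Let $Z_{jt}$ be the number of a correct completion if $\xi_{jt}=1$, and $0$ otherwise.

The entropy of a coin of bias $\rho$ is at most $\rho\log(e/\rho)$, so
$$\mathbb E\log\frac1{w(Z)}\le\sum_jm_j\Big(\log\frac e{\rho_j}+n_j\log\ell\Big).$$
Now use $\log(e/\rho_j)\le Csj$, the convergence of $\sum_jj^52^{-j}$, and $m_jn_j=mn_Jc_j^4$. This gives (4).

*The error at one level.* Fix $j$. Let $\Delta_t$ be defined like $g_{jt}(i)$, but with the true labels of $h_t$. By (1),
$$\mathbb E\Delta_t=p_j-p_{j-1},\qquad \mathbb E\|\Delta_t\|_P^2\le4\Big(\frac d{n_j}+\frac d{n_{j-1}}\Big)=\frac{12d}{n_j}=:v .$$
At $z=Z$, the level-$j$ term of (6) is the average $\overline W$ of the $T_j$ vectors $W_t=\xi_{jt}\Delta_t/\rho_j$. By (7),
$$\mathbb E\|W_t\|_P^2\le v/\rho_j,\qquad \mathbb E[W_t\mid u]=\mathbb E[\Delta_t\mid u]=:U .$$

The vector $U$ is a U-statistic of order $n_j$ in $u_1,\dots,u_M$. As in [12], it is an average over permutations of means of $\lfloor M/n_j\rfloor$ independent copies of its kernel. By (5), $\lfloor M/n_j\rfloor\ge m_j$. Convexity therefore gives
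$$\mathbb E\|U-(p_j-p_{j-1})\|_P^2\le v/m_j.\tag{8}$$

Now condition on $u$. Given also the partition, the $W_t$ are independent, and their means are $G(I_t)$ for a single function $G$ on the $k$-subsets of $[M]$. The average of $G$ is $U$. For $t\ne t'$, the pair $(I_t,I_{t'})$ is a uniformly random edge of the Kneser graph on these subsets. On the orthogonal complement of the constants, the normalised adjacency operator of that graph has the eigenvalues [17]
$$(-1)^i\binom{M-k-i}{k-i}\Big/\binom{M-k}{k},\qquad1\le i\le k .$$
Their absolute values are at most $k/(M-k)=1/(T-1)$. Applying this to each coordinate of $G-U$ in an orthonormal basis gives
$$\mathbb E\big[\langle W_t-U,\,W_{t'}-U\rangle_P\mid u\big]\le\frac{\mathbb E[\|W_1\|_P^2\mid u]}{T-1}.$$
Since $T_j\le T$, it follows that
$$\mathbb E\|\overline W-U\|_P^2\le\frac1{T_j}\Big(1+\frac{T_j-1}{T-1}\Big)\frac v{\rho_j}\le\frac{2v}{m_j}.\tag{9}$$
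The errors in (8) and (9) are orthogonal, because $\mathbb E[\overline W\mid u]=U$. So the mean square error at level $j$ is at most
$$\frac{3v}{m_j}=\frac{36d}{m\,n_Jc_j^4}.$$

*Adding the levels.* The first term of (6) has mean $p_0$ and variance at most $1/T$. The means of all the terms add up to $p_J$, and $\sum_jc_j^{-2}<4$. Projection onto the unit ball cannot increase the distance to $p_J(x)$. The triangle inequality now gives (3). ☐

Next we select a candidate. Although the examples in a batch share a teacher, all $kT$ of them count towards the selection.

**Lemma 4.2.** *Let $(q_z)$ be a fixed finite family of functions into the unit ball, with positive weights $w(z)$ summing to one. From $T$ batches one can choose $\hat z$ so that, for every index $z_*$,*
$$\mathbb E\|q_{\hat z}-p\|_P^2\le6\|q_{z_*}-p\|_P^2+\frac8T+\frac{256}{kT}\log\frac1{w(z_*)}.$$

*Proof.* Condition on the teachers. The $M=kT$ examples $(x_i,y_i)$ are then independent. Put
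$$\bar p=\frac1T\sum_t\Phi h_t,\qquad a_z=\|q_z-\bar p\|_P^2,\qquad L(z)=\sum_{i=1}^M\|q_z(x_i)-\varphi(x_i,y_i)\|^2 .$$
With $\lambda=1/64$, let $\hat z$ minimise $\lambda L(z)+\log(1/w(z))$.

Write $L(z_*)-L(z)=\sum_iV_i$, with one term for each example. Then $|V_i|\le4$ and $|V_i|\le4\|q_z(x_i)-q_{z_*}(x_i)\|$. Moreover,
$$\sum_i\mathbb EV_i=M(a_{z_*}-a_z),\qquad\sum_i\mathbb EV_i^2\le32M(a_{z_*}+a_z).$$
Since $e^b\le1+b+b^2$ for $|b|\le1$,
$$\mathbb E\,e^{\lambda(L(z_*)-L(z))}\le e^{\lambda M(3a_{z_*}-a_z)/2}.$$
Multiply by $w(z)e^{\lambda Ma_z/2}$ and sum over $z$. Inside the expectation keep only the term $\hat z$, which satisfies $w(\hat z)e^{\lambda(L(z_*)-L(\hat z))}\ge w(z_*)$. This gives
$$w(z_*)\,\mathbb E\,e^{\lambda Ma_{\hat z}/2}\le e^{3\lambda Ma_{z_*}/2}.$$
By Jensen's inequality, $\mathbb Ea_{\hat z}\le3a_{z_*}+(128/M)\log(1/w(z_*))$.

Finally average over the teachers. We have $\mathbb E\bar p=p$ and $\mathbb E\|\bar p-p\|_P^2\le1/T$. Hence $\mathbb Ea_{z_*}\le\|q_{z_*}-p\|_P^2+1/T$ and $\mathbb E\|q_{\hat z}-p\|_P^2\le2\,\mathbb Ea_{\hat z}+2/T$. ☐

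**Theorem 4.3.** *If $k\ge d\ge1$ and $\mathrm{ParDim}(\mathcal H)\le d$, then for every read-out some learner has risk at most $C\big(T^{-1}+(d/k)\,T^{-1/\max(d,2)}\big)$, for all $\pi$ and $P$.*

*Proof.* We use $2T$ batches, half for Proposition 4.1 and half for Lemma 4.2. This changes only the constant, and with a single batch the estimate $0$ will do.

Take $m=1$. Let $J$ be the largest positive integer with $41(3\cdot2^J)^s\le T$, or $0$ if there is none. Then
$$T^{1/s}/39\le2^J\le T^{1/s}.$$
The candidates and $Z$ are independent of the second half of the data, so Lemma 4.2 applies conditionally with $z_*=Z$. By (2), (3) and (4), the risk is at most
$$C\Big(\frac1T+\frac d{k2^J}+\frac{2^J(s+kJ^5\log\ell)}{kT}\Big).\tag{10}$$
By Lemma 2.2(a) we may take $\ell=1$ and $r=d$. Then $s\le2d$ and $4^J\le T$, so the last term is at most twice the middle one. ☐

**Corollary 4.4.** *Some batch size suffices for $\mathcal H$ if and only if $\mathrm{DSdim}(\mathcal H)<\infty$.*

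*Proof.* Theorem 4.3 gives one direction. For the other, let $\pi$ be a point mass at $h$, so that $T$ batches are $kT$ ordinary examples. Predict a label $y$ with $\hat q(x)_y>1/2$ when there is one. The prediction is correct wherever $\|\hat q(x)-e_{h(x)}\|<1/2$, so its expected error is at most four times the risk. Thus $\mathcal H$ is PAC learnable, and its DS dimension is finite [3, 6]. ☐

For a learnable class, only pseudo-cubes with large fibres can force large batches.

**Theorem 4.5.** *Suppose that $\mathrm{DSdim}(\mathcal H)<\infty$ and that the $\ell$-DS dimension of $\mathcal H$ is at most $r$. Fix $k\ge\max(r,1)$. For every read-out there is a learner with risk $O(T^{-1/r})$ if $r\ge3$, and $O(T^{-1/2}\log^5T)$ if $r\le2$. The constants depend only on $\mathrm{DSdim}(\mathcal H)$, $\ell$, $r$ and $k$.*

*Proof.* Take $A$ from Lemma 2.2(a), complete the batches with the predictor of Lemma 2.2(b), and apply (10). Its middle term is $O(T^{-1/s})$ and its last term is $O(T^{1/s-1}\log^5T)$. ☐

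For finite $\mathcal Y$ one may take $\ell=|\mathcal Y|$ and $r=0$, so batch size one suffices for every learnable class.

The same candidates serve for classification. Let $\alpha$ map labels to *answers*, possibly by the identity, and take $\varphi(x,y)=e_{\alpha(y)}$. The *excess error* of a predictor $f$ of the answer is
$$\mathcal E(f)=\mathbb E_{x\sim P}\big[\max_bp(x)_b-p(x)_{f(x)}\big].$$
The comparison is with the best of all functions, whether or not it comes from $\mathcal H$.

**Theorem 4.6.** *If $k\ge d\ge3$ and $\mathrm{ParDim}(\mathcal H)\le d$, some learner has expected excess error at most $Cd\,T^{-1/(d+1)}$, for all $\pi$ and $P$.*

*Proof.* Again use $2T$ batches. Apply Proposition 4.1 with $\ell=1$, $r=d$ and $m=2^J$, taking the largest $J$ that it permits. Then $cT^{1/(d+1)}\le2^J\le T^{1/(d+1)}$.

Let $f_z(x)$ be a largest coordinate of the finitely supported vector $q_z(x)$. Then $\mathcal E(f_z)\le2\,\mathbb E_x\|q_z(x)-p(x)\|$. The second bound in (2), together with (3) and (4), gives
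$$\mathbb E\,\mathcal E(f_Z)\le C2^{-J},\qquad\mathbb E\log(1/w(Z))\le Cd\,4^J .$$

Let $L(z)$ count the errors of $f_z$ on the first examples of $T$ fresh batches. Choose $\hat z$ to minimise $\lambda L(z)+\log(1/w(z))$, now with $\lambda=2^{-J}$. Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda(L(z_*)-L(z))}\le\exp\big(\lambda T(\mathcal E(f_{z_*})-\mathcal E(f_z))+\lambda^2T/2\big).$$
Summing over $z$ as in Lemma 4.2, we obtain
$$\mathbb E\,\mathcal E(f_{\hat z})\le\mathcal E(f_{z_*})+\frac\lambda2+\frac{\log(1/w(z_*))}{\lambda T}.$$
Take $z_*=Z$ and average. The result is at most $C(2^{-J}+d\,8^J/T)$, and $16^J\le T$ because $d\ge3$. ☐

## 5. A witness in every dimension

Fix $d\ge2$ and let $\mathcal X=\{0,1,2,\dots\}$. For each $N>d$, fix a bijection between the field $K_N$ of order $2^N$ and the subsets of $[N]=\{1,\dots,N\}$. Fix also distinct nonzero elements $a_1,\dots,a_N\in K_N$.

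For $\sigma\in\{0,1\}$ and a polynomial $g$ over $K_N$ of degree less than $d$, read $g(0)$ as a subset of $[N]$ and put
$$h_{N,\sigma,g}(x)=\begin{cases}(N,\sigma,g(a_x))&\text{if }x\in g(0),\\ \sigma&\text{otherwise.}\end{cases}$$
Call a label of the first kind a *share*. Let $\mathcal H_d$ consist of all these functions. The shares at $d$ distinct points determine the hypothesis. On the other hand, if $g$ is uniform subject to a given value of $g(0)$, its values at any $d-1$ of the $a_x$ are independent and uniform. This is Shamir's secret-sharing scheme [19].

**Lemma 5.1.** *The DS dimension, the parity dimension and every $\ell$-DS dimension of $\mathcal H_d$ equal $d$.*

*Proof.* Suppose a trace on more than $d$ points contains a pseudo-cube, and choose in it a pattern with as many shares as possible. Every label determines $\sigma$, so two patterns in one fibre have the same $\sigma$. If the chosen pattern had the label $\sigma$ at $x$, another pattern in its $x$-fibre would have one more share. So all its labels are shares. Any pattern in one of its fibres agrees with it on at least $d$ shares, and hence equals it. This is a contradiction, so $\mathrm{DSdim}(\mathcal H_d)\le d$. The other dimensions are no larger.

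Conversely, fix $N$ and $\sigma$, and restrict to $[d]$ the hypotheses with $[d]\subseteq g(0)$. By Lagrange interpolation, $g(0)$ is a linear combination of $g(a_1),\dots,g(a_d)$ with all coefficients nonzero. So every fibre of this restriction has exactly $2^{N-d}$ points. That number is even and can be made arbitrarily large. ☐

We use the usual two-point bound. Suppose two data laws are at total variation distance at most $1/2$ and have target vectors $b$ and $b'$. Then the mean squared error of any estimator, averaged over the two laws, is at least
$$\|b-b'\|^2/8.\tag{11}$$
To see this, integrate $\|q-b\|^2+\|q-b'\|^2\ge\|b-b'\|^2/2$ over the common part of the laws. Similarly, any test between the two laws errs with average probability at least $1/4$.

**Theorem 5.2.** *Consider any learner for $\mathcal H_d$, with the standard read-out and with labels as answers. The following bounds hold in the worst case over $\pi$ and $P$, even if the learner is told $P$.*

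(a) *If $k<d$, the risk and the expected excess error are both at least $1/16$, for every $T$.*

(b) *If $k\ge d$, the risk is at least $c\big(T^{-1}+(d/k)\,T^{-1/d}\big)$, and the expected excess error is at least $\frac1{16}\big(T\binom kd\big)^{-1/(d+1)}$.*

*Proof.* Take $N>\max(d,4kT)$, and let $\beta,\eta\in(0,1]$ satisfy
$$T\eta\binom kd(\beta\eta)^d\le\frac14.\tag{12}$$
Let $P$ give mass $\beta/N$ to each point of $[N]$, and the remaining mass to $0$.

For $F\in\{0,1\}^N$, define a population $\pi_F$ as follows. Choose $\sigma$ uniformly, and toss independent coins $\gamma_1,\dots,\gamma_N$ of bias $\eta$. Then choose $g$ uniformly subject to
$$g(0)=\{x\in[N]:\gamma_x=1,\ F(x)\ne\sigma\}.$$
At $x\in[N]$, the label $F(x)$ has probability $1/2$, the label $1-F(x)$ has probability $(1-\eta)/2$, and the shares have total probability $\eta/2$.

Let $F$ and $F'$ differ only at $x$. Generate a batch under each, using the same points, the same $\sigma$ and the same coins. Suppose $x$ is not sampled. Then the same sampled points receive shares in both batches. These shares have the same conditional law if $\gamma_x=0$, since $g(0)$ is then the same. They also have the same law if fewer than $d$ distinct sampled points receive shares.

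So the two batches can be coupled to agree outside two events. The first is that $x$ is sampled. The second is that $\gamma_x=1$ and some $d$ positions of the batch hold distinct points of $[N]\setminus\{x\}$ whose coins equal $1$. Together these have probability at most
$$\frac kN+\eta\binom kd(\beta\eta)^d .$$
By (12) and the choice of $N$, the laws of $T$ batches under $\pi_F$ and $\pi_{F'}$ are at total variation distance at most $1/2$.

The two targets at $x$ are at squared distance at least $\eta^2/2$. Average (11) over $F$ and sum over $x$ with weights $\beta/N$. The worst-case risk is then at least $\beta\eta^2/16$. If $\eta\le1/2$, predicting anything other than $F(x)$ at $x$ costs at least $\eta/2$. In that case the worst-case expected excess error is at least $\beta\eta/8$.

If $k<d$, condition (12) holds for all $\beta$ and $\eta$. Take $\beta=1$, with $\eta=1$ for the risk and $\eta=1/2$ for the excess error. This proves (a).

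If $k\ge d$, condition (12) holds for each of the choices
$$\eta=1,\quad\beta=\frac d{ek(4T)^{1/d}};\qquad\qquad\beta=1,\quad\eta=\frac12\Big(T\binom kd\Big)^{-1/(d+1)}.$$
These give (b), apart from the term $1/T$.

For that term, concentrate $P$ at $0$ and let $\sigma=1$ with probability $1/2$ or $1/2+1/(4\sqrt T)$. The data amount to $T$ coin tosses. By Pinsker's inequality the two laws are within $1/2$ in total variation, and (11) gives risk at least $1/(64T)$. ☐

## 6. Populations of autoregressive reasoners

We use the model of [16]. A state is a pair $(e,w)$, where $e$ lies in a countable set of environments and $w$ is a string over a countable alphabet $\Sigma$. A *next-token class* $\mathcal G$ consists of maps from states to $\Sigma$. Started at a state, such a map appends tokens to $w$ until a fixed stopping rule halts it. The emitted string is its *trace*. We assume that every run halts, and write $\mathrm{Roll}(\mathcal G)$ for the resulting class of maps from states to traces.

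Li proves that $\mathrm{ParDim}(\mathrm{Roll}(\mathcal G))\le\mathrm{ParDim}(\mathcal G)$ [16, Theorem 3.5]. Together with Theorems 4.3 and 4.6, this gives the following.

**Corollary 6.1.** *Suppose $\mathrm{DSdim}(\mathcal G)\le d$, and that each of $T$ independently drawn reasoners supplies traces for $k\ge d\ge1$ independent prompts from $P$. Then the conditional law of the trace, or of any answer computed from it, can be learned with risk at most $C\big(T^{-1}+(d/k)\,T^{-1/\max(d,2)}\big)$. For $d\ge3$, the most likely answer can be predicted with expected excess error at most $Cd\,T^{-1/(d+1)}$.*

Neither the alphabet nor the trace length enters these bounds. The parity form of Theorem 4.3 is what preserves the value $d$ here, since the DS dimension can increase under rollout [14, 16]. That value cannot be lowered in general.

**Theorem 6.2.** *For every $d\ge2$ there are a next-token class of VC dimension $d$ over $\{0,1\}$, a stopping rule and a binary answer with the following property. Every learner of the answer distribution, given the full traces, has worst-case risk at least*
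$$4^{-d}\quad\text{if }k<d,\qquad\qquad\frac{4^{-d}\,d}{ek(4T)^{1/d}}\quad\text{if }k\ge d .$$

*Proof.* The environments are the pairs $(N,x)$ with $0\le x\le N$. To $(N,x)$ attach the list of all pairs $(i,B)$ with $i\in[d]$ and $x\in B\subseteq[N]$, sorted first by $i$.

A reasoner is a tuple $(B_1,\dots,B_d)$ of finite sets of positive integers. At the state $((N,x),w)$ it emits $1$ if the list has an entry $(i,B)$ in position $|w|+1$ and $B_i=B$. Otherwise it emits $0$. A run stops on emitting $1$, or when the string is longer than the list. The answer records whether a $1$ was emitted.

Each nonconstant state tests one equation $B_i=B$. Two tests with the same $i$ are identical or mutually exclusive, while tests with different $i$ can be satisfied independently. So the VC dimension is $d$.

Take $N\ge4kT$. Let $P$ give mass $\beta/N$ to the prompt $(N,x)$ with empty string, for each $x\in[N]$. Put the remaining mass on $(N,0)$, whose trace is constant. The trace at $(N,x)$ is determined by the least $i$ with $x\in B_i$, together with the set $B_i$. It is all zeros if there is no such $i$.

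Regard a reasoner as a $d\times N$ binary matrix with rows $B_i$. For $F\in\{0,1\}^N$, let $\pi_F$ choose the columns independently, with column $x$ uniform among the columns of parity $F(x)$. The answer at $x$ is $0$ with probability $2^{1-d}$ if $F(x)=0$, and with probability $0$ otherwise.

Let $F$ and $F'$ differ only at $x$. Condition on the prompts of a batch and on all columns other than $x$. If $x$ is not a prompt, this conditioning fixes which rows the batch reveals, and there is at most one for each prompt in $[N]$. Any $d-1$ entries of column $x$ are uniform under either parity. Hence the laws of $T$ batches are at total variation distance at most
$$T\Big(\frac kN+\binom kd\beta^d\Big).$$
This is at most $1/2$ for $\beta=1$ when $k<d$, and for $\beta=d/(ek(4T)^{1/d})$ when $k\ge d$. The two targets at $x$ are at squared distance $2\cdot4^{1-d}$. Averaging (11) as before gives risk at least $\beta4^{-d}$. ☐

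## 7. Relation to earlier work

The DS dimension comes from [6], and its characterisation of learnability from [3]. The leave-one-out predictors of §2 descend from the one-inclusion algorithm of Haussler, Littlestone and Warmuth [11]. Their sharp multiclass bounds are due to Pabbaraju [18], building on [10], and to Li [16]. The relation between the DS and parity dimensions in low dimension is the subject of [14]. In PAC bounds, a constant factor in the leave-one-out count costs only a constant factor. In our argument that count is both the batch size and the reciprocal of the exponent, so the exact bounds of [16, 18] are needed.

The closest model is that of Yang, Hanneke and Carbonell [20, 21]. They estimate a prior over a binary VC class from as many examples per task as the VC dimension, under total boundedness or smoothness assumptions. The paper [21] also treats real-valued classes. Their target is the whole prior. Ours is the predictive law, with no assumption on the prior and with infinitely many labels. Aliakbarpour et al. [1] find an exact threshold on examples per task for a different problem, that of learning a shared linear representation. Doron-Arad, Mehalel and Mossel [7] study stochastic next-token generators, whereas our reasoners are deterministic and are drawn once for each batch.

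Several ingredients of the proofs are borrowed.

- Lemma 3.1 is a backwards analysis in the tradition of [5, 11].
- The telescoping sum (6) is the multilevel Monte Carlo device [9].
- Learning a convex hull through sparse averages appears in [15], and Lemma 4.2 is a form of complexity regularisation [2].
- Labels that disclose the hypothesis occur in the Cantor classes discussed in [6]. Secret sharing is used for a different multiclass lower bound in [13].

The step that joins them here is the thinning in (7). It yields a small number of exact long batches, which the learner can use without recognising them.

## 8. Scope

Apart from textbook facts, the proofs rely on the density, orientation and rollout theorems quoted from [10, 16, 18], on the necessity of finite DS dimension for PAC learning [3, 6], and on the spectrum of the Kneser graph [17]. They have not been machine-checked.

The threshold and the rates are sharp in the worst case over classes of a given dimension. We do not determine the least sufficient batch size for each individual class, and Theorem 4.5 shows that it can be smaller. We do not claim that the squared-error rate is sharp for $d=1$, and we determine the excess-error exponent only for $d\ge3$. All teachers label without noise and share one distribution of points. No computational efficiency is claimed.

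## References

[1] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman, *Metalearning with very few samples per task*, COLT 2024; arXiv:2312.13978.

[2] A. R. Barron, *Complexity regularization with application to artificial neural networks*, in: Nonparametric Functional Estimation and Related Topics, Kluwer, 1991, 561–576.

[3] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff, *A characterization of multiclass learnability*, FOCS 2022; arXiv:2203.01550.

[4] M. Charikar and C. Pabbaraju, *A characterization of list learnability*, STOC 2023.

[5] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4 (1989), 387–421.

[6] A. Daniely and S. Shalev-Shwartz, *Optimal learners for multiclass problems*, COLT 2014; arXiv:1405.2420.

[7] I. Doron-Arad, I. Mehalel and E. Mossel, *Stochastic autoregressive learning*, arXiv:2608.07224.

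[8] R. M. Dudley, *Universal Donsker classes and metric entropy*, Ann. Probab. 15 (1987), 1306–1326.

[9] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008), 607–617.

[10] S. Hanneke, Q. Meng, S. Moran and A. Shaeiri, *An optimal Sauer lemma over $k$-ary alphabets*, arXiv:2604.12952.

[11] D. Haussler, N. Littlestone and M. K. Warmuth, *Predicting $\{0,1\}$-functions on randomly drawn points*, Inform. and Comput. 115 (1994), 248–292.

[12] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.

[13] S. Jafar, J. Asilis and S. Dughmi, *Local regularizers are not transductive learners*, COLT 2025.

[14] Korea Superintelligence Labs, *Where parity dimension parts from DS dimension: explicit witnesses, and the threshold at dimension three*, preprint, 2026.

[15] W. S. Lee, P. L. Bartlett and R. C. Williamson, *Efficient agnostic learning of neural networks with bounded fan-in*, IEEE Trans. Inform. Theory 42 (1996), 2118–2132.

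[16] Z. Li, *The optimal sample complexity of learning autoregressive chain-of-thought*, arXiv:2607.07423.

[17] L. Lovász, *On the Shannon capacity of a graph*, IEEE Trans. Inform. Theory 25 (1979), 1–7.

[18] C. Pabbaraju, *The optimal sample complexity of multiclass and list learning*, arXiv:2604.24749.

[19] A. Shamir, *How to share a secret*, Comm. ACM 22 (1979), 612–613.

[20] L. Yang, S. Hanneke and J. Carbonell, *A theory of transfer learning with applications to active learning*, Machine Learning 90 (2013), 161–189.

[21] L. Yang, S. Hanneke and J. Carbonell, *Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks*, arXiv:1505.05231.
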